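# The Exact Convergence Rate of Decentralized Feature-Distributed Optimization for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network hold different features of the same $n$ samples, and one agent holds the responses. For this problem, Ancelin, Bahmani and Romberg proved an $O(1/T)$ rate whose constant depends on the size and the Laplacian spectrum of the network. We give a pipelined primal–dual method that charges each block of features only for its own distance from the responses. For $\rho$-Lipschitz losses and a minimizer of norm at most $R$, its error after $T$ rounds is at most $\rho R(\sum_S k_S^2\chi_S^2)^{1/2}/(\sqrt nT)$, where block $S$ has norm at most $\chi_S$ and lies within distance $k_S$. On every graph this is asymptotically optimal among span methods, including the constant. We prove equally sharp bounds for square root Lipschitz losses. We also determine the exact constant when the responses may be shared and only the norm of the full design matrix is bounded.

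## 1 Introduction

Fix data $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$ and a nonnegative loss $\ell$ that is convex in its first argument, and write $\ell_i=\ell(\cdot,y_i)$. The objective is
$$F(\theta)=\frac1n\sum_{i=1}^n\ell_i(x_i^\top\theta)+r(\theta),\qquad r(\theta)=\sum_{j=1}^m r_j(\theta_j),$$
where each $r_j$ is closed, proper and convex. Let $\hat\theta$ be a minimizer and $F_\star=F(\hat\theta)$.

The design matrix $X=[X_1\ \cdots\ X_m]$ is split by columns among $m\ge2$ agents. Agent $j$ holds $X_j\in\mathbb R^{n\times d_j}$ and $r_j$, and must output $\theta_j$. Agent 1 also holds the responses; this is the "all-for-one" setting of [ABR21]. The agents are the vertices of a connected graph $G$ of diameter $\Delta$, and $H=\max_j\operatorname{dist}(1,j)$. In one *round*, each agent computes and then sends messages to its neighbors.

Put $A=X/\sqrt n$ and $h(z)=\frac1n\sum_i\ell_i(\sqrt n\,z_i)$, and let $h^*$ be the conjugate of $h$. Then $F(\theta)=\max_\lambda\mathcal E(\theta,\lambda)$, where
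$$\mathcal E(\theta,\lambda)=r(\theta)+\sum_{j=1}^m\langle\lambda,A_j\theta_j\rangle-h^*(\lambda).\tag{1}$$
Our main algorithm keeps $\lambda$ at agent 1 and treats the network as a delay in each bilinear term of (1). Every agent updates in every round, so nearby agents need not wait for distant ones.

Section 2 presents the algorithm. Section 3 states the upper and lower bounds, and Section 4 evaluates them on specific networks. The proofs are in the appendices.

### 1.1 Related work

Let $L$ be the Laplacian of $G$, and suppose $\|X\|\le\chi$, $\|L\|\le D$ and $\|L^\dagger\|\le1/\delta$. For Lipschitz losses, the main theorem of [ABR21] bounds the error after $T$ iterations by $\rho R\Lambda_{\rm ABR}/(\sqrt nT)$, where
$$\Lambda_{\rm ABR}=2\sqrt m\,(\chi+D)\sqrt{1+2\chi^2/\delta^2}.$$
It also gives an $O(1/T)$ bound for square root Lipschitz losses. CoLa [HBJ18] attains $O(1/T)$ for smooth losses, and [BKG+26] studies saddle-point methods for vertical federated learning.

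Later work treats the problem as optimization with coupled constraints. Yarmoshik et al. [YRK+24] obtain the optimal order for smooth, strongly convex objectives, on a worst-case graph with a given condition number. For nonsmooth objectives, [YNRG26] gives $O(1/\varepsilon)$ bounds multiplied by condition-number factors. That paper and [OKS+26] leave the optimality of their nonsmooth communication bounds open.

Aggregation over a spanning tree is a standard alternative to gossip [SBB+18]. Running the Chambolle–Pock method [CP16] this way replaces $\Lambda_{\rm ABR}$ by $O(H\chi)$, and we do not claim that order as new. It charges all features for the largest distance.

The closest algorithmic work is the multi-timescale method of Zhang and Jaillet [ZJ25]. It updates dual blocks at different rates, using several proximal centers, and its bound depends on an average of the update periods. Our contributions are a pipelined scheme that attains the exact constant and lower bounds that match it on every graph, for every profile of block norms.

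Several ingredients are borrowed. The reflection step is the maximal over-relaxation of [CP16]. Treating a delayed link as an energy-conserving element comes from teleoperation [AS89] and was used for optimization in [HCIL18]. The method in Theorem 2(b) is related to PDMM [ZH18]. Its analysis uses the spread constant [ABS98] and the duality of [SBXD06].

The lower bounds build on the chains and resisting oracles of [Nem92, OX21], split among agents as in [CLZ16, SBB+18]. The new step is to superimpose chains of different step lengths so that all distances contribute at once. We assume only operator-norm bounds. Under Schatten-norm bounds, fewer matrix–vector products can suffice [KOS25].

## 2 The pipelined primal–dual algorithm

We begin with a general template. Let $\Phi$ be closed, proper and convex. For each $g$ in a finite set, take an integer lag $k_g\ge1$, a skew-symmetric matrix $J_g$, and a matrix $M_g\succeq0$. Write $\|z\|_M^2=z^\top Mz$, and assume
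$$|\langle J_gz,z'\rangle|\le\|z\|_{M_g}\|z'\|_{M_g}\ \text{ for all }z,z',\qquad \sum_gM_g\succ0.\tag{2}$$
Starting from $\zeta_{g,t}=0$ for $t\le0$, iterate
$$\begin{aligned}z_t&=\arg\min_z\ \Phi(z)+\sum_g\Big(\tfrac12\|z-\zeta_{g,t-2k_g}\|_{M_g}^2+\langle J_g\zeta_{g,t-k_g},z\rangle\Big),\\ \zeta_{g,t}&=2z_t-\zeta_{g,t-2k_g}.\end{aligned}\tag{3}$$

A bilinear term $\langle u,Kx\rangle$ of a saddle function corresponds to $J(x,u)=(K^\top u,-Kx)$. Giving the term *weights* $(a,b)$ means taking $M=\operatorname{diag}(aI,bI)$ on $(x,u)$. Both matrices vanish on all other variables. By Cauchy–Schwarz, the first condition in (2) holds whenever $ab\ge\|K\|^2$.

To apply this to (1), fix any partition $\mathcal P$ of the agents into groups. For $S\in\mathcal P$, let $X_S$ collect the columns held in $S$, and let $\chi_S>0$ satisfy
$$\|X_S\|\le\chi_S.\tag{design bound}$$
Set $k_S=\max_{j\in S}\operatorname{dist}(1,j)$, with the exception that $k_{\{1\}}=1$. Define
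$$\Lambda=\Big(\sum_{S\in\mathcal P}k_S^2\chi_S^2\Big)^{1/2}.\tag{4}$$
A single group gives the design assumption of [ABR21], and then $\Lambda=H\chi$.

Choose $\kappa>0$. For $j\in S$ put
$$k_j=k_S,\qquad \tau_j=\tau_S=\frac{\kappa k_S\sqrt n}{\Lambda},\qquad w_j=\frac{\tau_S\chi_S^2}{n|S|},$$
and let $w=\sum_jw_j$. Take $\Phi(\theta,\lambda)=r(\theta)+h^*(\lambda)$. Give the term $\langle\lambda,A_S\theta_S\rangle$ the lag $k_S$ and the weights $(1/\tau_S,\ \tau_S\chi_S^2/n)$. With all sequences zero for $t\le0$, iteration (3) becomes
$$\begin{aligned}
\mu_{j,t-k_j}&=2\lambda_{t-k_j}-\mu_{j,t-3k_j},\\
\theta_{j,t}&=\operatorname{prox}_{\tau_jr_j}\big(\phi_{j,t-2k_j}-\tau_jA_j^\top\mu_{j,t-k_j}\big),\\
\phi_{j,t}&=2\theta_{j,t}-\phi_{j,t-2k_j},\\
b_{j,t}&=w_j\mu_{j,t-k_j}+A_j\phi_{j,t}
\end{aligned}\tag{5}$$
at every agent $j$, together with the update at agent 1,
$$\lambda_t=\operatorname{prox}_{h^*/w}\Big(\frac1w\sum_jb_{j,t-k_j}\Big).\tag{6}$$
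Since $h^*$ is separable, (6) consists of $n$ scalar problems.

One iteration takes one round. The vectors $\lambda_t$ travel down a breadth-first tree rooted at agent 1, so agent $j$ knows $\lambda_{t-k_j}$ in round $t$. Agent $j$ holds $b_{j,t}$ for $k_j-\operatorname{dist}(1,j)$ rounds and then sends it up the tree. Vectors that cross a link in the same round are due at the root in the same round, so they can be added together.

Each tree link therefore carries one vector of $\mathbb R^n$ per round in each direction. Each agent performs two matrix–vector products and one proximal step of $r_j$ per round.

## 3 Convergence guarantees

We use the two loss classes of [ABR21], without requiring differentiability. For all $u,v,y$, either
$$|\ell(u,y)-\ell(v,y)|\le\rho|u-v|\tag{Lip.}$$
or
$$\big|\sqrt{\ell(u,y)}-\sqrt{\ell(v,y)}\big|\le\tfrac\rho2|u-v|.\tag{√-Lip.}$$
In the second case we assume $r\ge0$, which the proof in [ABR21] also uses. Throughout,
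$$\|\hat\theta\|_2\le R.\tag{minimizer bound}$$

**Theorem 1.** *Run (5)–(6) for any number $T\ge1$ of rounds. Let $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$ and*
$$\eta=\frac{\rho R\Lambda}{\sqrt n\,T}.$$
*Under (Lip.), the choice $\kappa=R/\rho$ gives*
$$F(\bar\theta)\le F_\star+\eta.\tag{7}$$
*Under (√-Lip.), every $\kappa>0$ gives, with $\gamma=\kappa\rho\eta/(2R)$,*
$$F(\bar\theta)\le(1+\gamma)\Big(F_\star+\frac{\eta^2}{4\gamma}\Big).\tag{8}$$
*In particular, if $B>0$, $F_\star\le B$ and $\kappa=R/(\rho\sqrt B)$, then*
$$F(\bar\theta)\le F_\star+\eta\sqrt B+\eta^2/4.\tag{9}$$

Even with a single group, this improves [ABR21] on every graph. All entries of $(I-L/D)^k$ are at least $1/m-(1-\delta/D)^k$, so $H\le1+(D/\delta)\log m$. Also $\Lambda_{\rm ABR}\ge2\sqrt{2m}\,\chi D/\delta$. Hence
$$\frac{\Lambda_{\rm ABR}}{H\chi}\ge\frac{2\sqrt{2m}}{1+\log m}>2.$$

For square root Lipschitz losses, let $\eta'$ be the value of $\eta$ at $\Lambda_{\rm ABR}$. The proof in [ABR21] gives $(1+\eta')(F_\star+\eta'/2)$ for large $T$. (The statement there has $1+\eta'/(mn)$ as its first factor, apparently a misprint.) With $\kappa=R/\rho$, (8) gives $(1+\eta/2)(F_\star+\eta/2)$ for all $T$. Choosing $\kappa$ so that $\gamma=1$ requires neither $R$ nor $F_\star$, and gives $2F_\star+\eta^2/2$. This is $O(1/T^2)$ when $F_\star=0$.

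The partition needs little tuning. Take the shells $S_0=\{j:\operatorname{dist}(1,j)\le1\}$ and $S_i=\{j:2^{i-1}<\operatorname{dist}(1,j)\le2^i\}$. For any partition $\mathcal P$, we have $\|X_{S_i}\|^2\le\sum_{S:\,k_S>2^{i-1}}\chi_S^2$, and so $\sum_i4^i\|X_{S_i}\|^2\le\frac{16}3\Lambda^2$. The shells are thus within a factor $4/\sqrt3$ of the best partition.

Let $\Lambda_0$ denote (4) with the group $\{1\}$ omitted, if that group occurs. Its term reflects only local computation. Running $Q$ iterations per round, with lag $1$ for $\{1\}$ and lag $Qk_S$ for the other groups, replaces $\Lambda$ by $(\Lambda_0^2+\chi_{\{1\}}^2/Q^2)^{1/2}$.

We next ask what is gained by sharing the responses. Given positive bounds $\|X_j\|\le\chi_j$ and a map $f:[m]\to\mathbb R^p$, define
$$\operatorname{Var}(f)=\min_{c\in\mathbb R^p}\sum_j\chi_j^2\|f_j-c\|^2,\qquad \Gamma_p^2=\max\{\operatorname{Var}(f):\|f_j-f_{j'}\|\le1\text{ on all edges}\}.$$
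Thus $\Gamma_1^2$ is a weighted spread constant. Lemma 2 shows that $\Gamma_1\le\Gamma_m\le\sqrt{8\log m}\,\Gamma_1$.

**Theorem 2.** *Suppose the responses are first broadcast, which takes $H$ rounds. After $T$ further rounds, instances of (3) attain (7)–(9) with $\Lambda$ replaced by:*

*(a) $\chi\Delta/2$, if $\|X\|\le\chi$, using $O(m)$ vectors per link per round;*

*(b) $\Gamma_m+\frac1{2Q}(\sum_j\chi_j^2)^{1/2}$, if $\|X_j\|\le\chi_j$ for all $j$, using $O(Q)$ vectors per link per round, for any integer $Q\ge1$.*

The lower bounds use two models, neither of which limits message length.

In a *span method*, agent $j$ keeps subspaces $\mathcal U_j\subseteq\mathbb R^n$ and $\mathcal W_j\subseteq\mathbb R^{d_j}$, initially $\operatorname{span}\{y\}$ and $\{0\}$. In each round it may enlarge them any number of times by applying $X_j$, $X_j^\top$ or proximal maps of $r_j$. An agent with access to the loss may also apply proximal maps of $h$ or $h^*$, or take least-norm subgradients of $h$. Each agent then passes $\mathcal U_j$ to its neighbors. The output $\theta_j$ lies in $\mathcal W_j$. The method is *all-for-one* if only agent 1 has access to the loss. Both (5)–(6) and the algorithm of [ABR21] are of this kind.

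In a *deterministic protocol*, everything except $X$ is public. Agent $j$ accesses $X_j$ through at most $q$ adaptive products with $X_j$ or $X_j^\top$ per round, where $q$ is any fixed number. All other computations and messages are arbitrary deterministic functions of what the agent has seen.

**Theorem 3.** *Fix any connected graph $G$, any $T\ge1$, and $\rho,R,B>0$. Consider one of these settings:*

| | Methods | Designs | $\Lambda_-$ |
|---|---|---|---|
| (a) | all-for-one span methods | $\lVert X_S\rVert\le\chi_S$ for $S\in\mathcal P$ | $\Lambda_0$ |
| (b) | all span methods | $\lVert X_j\rVert\le\chi_j$ for all $j$ | $\Gamma_1$ |
| (c) | deterministic protocols | $\lVert X\rVert\le\chi$ | $\chi\Delta/2$ |

*There are dimensions $n,d_1,\dots,d_m$ such that the following holds, with*
$$\eta_-=\frac{\rho R\Lambda_-}{\sqrt n\,(T+5\Delta)}.$$
*Every $T$-round method has error at least $\eta_-$ on some instance satisfying (Lip.). It has error at least $\eta_-\sqrt B+\eta_-^2/4$ on some instance satisfying (√-Lip.) with $F_\star=B$. These instances have $r=0$ and satisfy the minimizer bound.*

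As $T/\Delta\to\infty$, part (a) matches Theorem 1 with its constant, for both loss classes, every graph and all design bounds. If $\{1\}$ is a group, this uses $Q\to\infty$. Part (c) matches Theorem 2(a) with its constant. Since $H\le\Delta$, it also shows that under the assumptions of [ABR21], no deterministic protocol improves the constant $H\chi$ by more than a factor of two. Part (b) matches Theorem 2(b) within a factor $\sqrt{8\log m}$.

The results have some limitations. We do not close this last gap in general. The lower bounds require dimensions that grow with $T$, and they do not cover randomized protocols outside the span model. The upper bounds concern the averaged iterate, and individual iterates may oscillate. In (5), agent $j$ stores $O(k_j)$ past vectors. Finally, building the tree and distributing the parameters takes $O(H)$ preliminary rounds, which we have not counted.

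## 4 Examples

We compare the bounds analytically and report no numerical experiments. With only $\|X\|\le\chi$ known, the constants are as follows.

| Network | $\Lambda_{\rm ABR}/\chi$ | $\Lambda/\chi$ |
|---|---|---|
| Complete graph | $\Omega(m^{1/2})$ | $1$ |
| Star centered at agent 1 | $\Omega(m^{3/2})$ | $1$ |
| Square grid | $\Omega(m^{3/2})$ | $\Theta(m^{1/2})$ |
| Path starting at agent 1 | $\Omega(m^{5/2})$ | $m-1$ |

Bounds on the individual blocks give finer results.

- *Attenuated sensors.* On a square grid, let $\chi_j=(1+\operatorname{dist}(1,j))^{-a}$ with fixed $a>2$. At most $4k$ agents lie at distance $k$, so $\Lambda^2\le1+4\sum_{k\ge1}k^{3-2a}$. The rate is independent of the size of the network. Both $H$ and $\sqrt{D/\delta}$, the factors paid by synchronous tree methods and accelerated gossip, are at least of order $\sqrt m$.
- *Paths.* $\operatorname{Var}(f)$ is a positive combination of the terms $\|f_j-f_{j'}\|^2$, and position along the path maximizes all of them at once. Hence $\Gamma_1=\Gamma_m$, and Theorem 2(b) is sharp for every profile $(\chi_j)$.
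- *Hypercubes.* Let $m=2^p$ and $\chi_j=1$. Then $\Lambda_0^2=mp(p+1)/4$. The graph has $mp/2$ edges and spectral gap $2$, so $\Gamma_m^2\le mp/4$. The Hamming weight shows $\Gamma_1^2\ge mp/4$. Sharing the responses thus improves the optimal constant of span methods by exactly $\sqrt{p+1}$.

## A Proof of Theorem 1

### A.1 Bound on the saddle-point gap

Let $\beta=\Lambda/(\sqrt nT)$, so that $\eta=\beta\rho R$. For $z=(\theta,\lambda)$, the weights of Section 2 give
$$\sum_Sk_S\|z\|_{M_S}^2=\sum_S\Big(\frac{k_S}{\tau_S}\|\theta_S\|^2+\frac{k_S\tau_S\chi_S^2}{n}\|\lambda\|^2\Big)=\frac{\Lambda}{\sqrt n}\Big(\frac{\|\theta\|^2}\kappa+\kappa\|\lambda\|^2\Big).$$
The left side of the inequality in Lemma 1 equals $\mathcal E(\bar\theta,\lambda)-\mathcal E(\theta,\bar\lambda)$. Take $\theta=\hat\theta$ and use $\mathcal E(\hat\theta,\bar\lambda)\le F_\star$. This gives
$$\mathcal E(\bar\theta,\lambda)\le F_\star+\frac\beta2\Big(\frac{R^2}\kappa+\kappa\|\lambda\|^2\Big)\qquad\text{for all }\lambda.\tag{10}$$
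The rest of the proof uses only (10).

### A.2 From the gap to the risk

**Lipschitz loss.** We have $|h(z)-h(z')|\le\rho\|z-z'\|_1/\sqrt n\le\rho\|z-z'\|$. Any $\lambda\in\partial h(A\bar\theta)$ therefore has $\|\lambda\|\le\rho$, and it satisfies $\mathcal E(\bar\theta,\lambda)=F(\bar\theta)$. With $\kappa=R/\rho$, (10) gives (7).

**Square root Lipschitz loss.** Move the term in $\|\lambda\|^2$ to the left of (10) and maximize over $\lambda$. The dual formula for the Moreau envelope gives
$$r(\bar\theta)+\min_v\Big(h(A\bar\theta-v)+\frac{\|v\|^2}{2\beta\kappa}\Big)\le F_\star+\frac{\beta R^2}{2\kappa}=F_\star+\frac{\eta^2}{4\gamma},$$
since $\gamma=\beta\kappa\rho^2/2$.

The number $\sqrt{h(z)}$ is the Euclidean norm of the vector with entries $(\ell_i(\sqrt nz_i)/n)^{1/2}$. Entry $i$ is $(\rho/2)$-Lipschitz in $z_i$, so $\sqrt h$ is $(\rho/2)$-Lipschitz. For all $z$ and $v$, it follows that
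$$h(z)\le\Big(\sqrt{h(z-v)}+\frac\rho2\|v\|\Big)^2\le(1+\gamma)\Big(h(z-v)+\frac{\|v\|^2}{2\beta\kappa}\Big).$$
Together with $r\ge0$, the last two displays prove (8).

For $\kappa=R/(\rho\sqrt B)$ we have $\gamma=\eta/(2\sqrt B)$. Expanding (8) and using $\gamma F_\star\le\gamma B$ gives (9). ∎

## B Proof of Theorem 2

### B.1 A bound on the full design

Run (5)–(6) with one group, lag $\Delta$, and two iterations per round. Every agent floods its vectors $b_{j,t}$ through the network and evaluates (6) itself.

To compute $\theta_{j,t}$, agent $j$ needs $\lambda_s$ only for $s\le t-\Delta$. These depend on $b_{j',s}$ only for $s\le t-2\Delta$. Such vectors were produced at least $\Delta$ rounds earlier, so they have arrived. After $T$ rounds there have been $2T$ iterations, and (10) holds with $\beta=\chi\Delta/(2\sqrt nT)$. ∎

### B.2 Bounds on the individual blocks

Let $\pi_j=\chi_j^2/\sum_i\chi_i^2$. Take the edge weights $\omega_e$ of Lemma 2, discard the edges of weight zero, and orient the rest. By (13), the remaining graph is connected. Consider
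$$\mathcal E'(\theta,v;\lambda_1,\dots,\lambda_m)=r(\theta)+\sum_j\big(\langle\lambda_j,A_j\theta_j\rangle-\pi_jh^*(\lambda_j)\big)-\sum_{e=(j,j')}\langle\lambda_j-\lambda_{j'},v_e\rangle.$$
When all $\lambda_j$ equal $\lambda$, this is $\mathcal E(\theta,\lambda)$.

Put $a=\Gamma_m/\sqrt n$ and $s=(\sum_j\chi_j^2/n)^{1/2}$. Run (3) with $\Phi=r(\theta)+\sum_j\pi_jh^*(\lambda_j)$ and $2Q$ iterations per round, using these parameters:

- The term $\langle\lambda_j,A_j\theta_j\rangle$ has lag $1$ and weights $(s/\kappa,\ \kappa s\pi_j)$.
- The term of edge $e$ has lag $Q$, weight $2/(\kappa a\omega_e)$ on $v_e$, and weight $\kappa a\omega_e$ on $(\lambda_j,\lambda_{j'})$.

The products of the weights are $\chi_j^2/n$ and $2$, so (2) holds. Both endpoints of $e$ compute $v_e$. At iteration $t$, agent $j$ needs $v_e$ up to iteration $t-Q$, and hence its neighbors' dual iterates up to $t-2Q$. These were computed in earlier rounds, so the scheme can be carried out.

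We now choose a comparison flow. The vectors $A_j\hat\theta_j-\pi_jA\hat\theta$ sum to zero, so they are the image of some $P:[m]\to\mathbb R^n$ under the weighted Laplacian. Set $\hat v_e=\omega_e(P_j-P_{j'})$. Then, for all $(\lambda_j)$,
$$\sum_e\langle\lambda_j-\lambda_{j'},\hat v_e\rangle=\sum_j\langle\lambda_j,A_j\hat\theta_j-\pi_jA\hat\theta\rangle.\tag{11}$$
Consequently,
$$\mathcal E'(\hat\theta,\hat v;\lambda_1,\dots,\lambda_m)=\sum_j\pi_j\mathcal E(\hat\theta,\lambda_j)\le F_\star.$$

Let $W=\sum_e\|\hat v_e\|^2/\omega_e$ and $\bar P=\sum_j\pi_jP_j$. Taking $\lambda_j=P_j$ in (11) and applying (13) gives
$$W=\sum_j\langle P_j-\bar P,A_j\hat\theta_j\rangle\le R\sqrt{\operatorname{Var}(P)/n}\le Ra\sqrt W.$$
Thus $W\le R^2a^2$. At $z=(\hat\theta,\hat v;\lambda,\dots,\lambda)$ we obtain
$$\sum_gk_g\|z\|_{M_g}^2\le(2Qa+s)\Big(\frac{R^2}\kappa+\kappa\|\lambda\|^2\Big).$$
Lemma 1, applied to $2QT$ iterations, yields (10) with $\beta=(a+s/(2Q))/T$. Section A.2 completes the proof. ∎

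## C Proof of Theorem 3

Let $\psi(t)=\max(t,0)$ in parts (a) and (b), and $\psi(t)=|t|$ in part (c). We use the losses
$$\ell(z,y)=\rho\,\psi(y-z)\qquad\text{and}\qquad\ell(z,y)=\Big(\sqrt B+\frac\rho2\psi(y-z)\Big)^2,$$
which satisfy (Lip.) and (√-Lip.), respectively. Write $\Psi(\theta)=\frac1n\sum_i\psi(y_i-x_i^\top\theta)$.

It suffices to construct $X$, $y$ and $\hat\theta$ with $\|\hat\theta\|=R$ and $\Psi(\hat\theta)=0$, such that the output $\theta$ satisfies $\rho\Psi(\theta)\ge\eta_-$. This is the claim for the first loss. For the second, $F_\star=B$, and Jensen's inequality gives $F(\theta)\ge(\sqrt B+\eta_-/2)^2$.

### C.1 Superimposed chains

Let $Q\ge1$ be an integer. Let $f:[m]\to\frac1Q\mathbb Z$ change by at most $1$ along each edge and satisfy $|f_j|\le\Delta$. Take numbers $c_j\ge0$, and put
$$V^2=\sum_jc_j^2f_j^2>0,\qquad \nu=\sum_jc_j^2f_j,\qquad N=T+4\Delta.$$
The indices $a$ and $s$ below range over $\frac1Q\mathbb Z$.

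Take $2QN$ orthonormal vectors $u_a^\pm\in\mathbb R^n$, for $-\Delta<a\le N-\Delta$. Set $u_a^\pm=0$ for larger $a$. The matrix $X_j$ has one column for each $0<s\le N$, namely
$$\frac{c_j}{\sqrt2}\big(u^-_{s-f_j}-u^+_{s+f_j}\big).$$
These columns are orthogonal, so $\|X_j\|\le c_j$.

Let every entry of $\hat\theta_j$ equal $\alpha c_jf_j$, where $\alpha=R/(V\sqrt{QN})$. Then $\|\hat\theta\|=R$. Define $y$ as the component of $X\hat\theta$ along the vectors $u_a^\pm$ with $a\le\Delta$. Each $u_a^\pm$ with $\Delta<a\le N-\Delta$ occurs in exactly one column of every agent. Therefore
$$X\hat\theta=y+\frac{\alpha\nu}{\sqrt2}\sum_{a>\Delta}(u_a^--u_a^+).\tag{12}$$

Let $\bar u=\sum_a(u_a^++u_a^-)/\sqrt{2QN}$, a unit vector. Its inner product with column $s$ of $X_j$ is
$$\frac{c_j}{2\sqrt{QN}}\big(\mathbf 1[s-f_j\le N-\Delta]-\mathbf 1[s+f_j\le N-\Delta]\big).$$
This vanishes for $s\le N-2\Delta$, and its sum over $s$ is $c_jf_j\sqrt{Q/N}$. By (12),
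$$\langle\bar u,y\rangle=\langle\bar u,X\hat\theta\rangle=\alpha V^2\sqrt{Q/N}=RV/N.$$

Next define
$$U_j(t)=\operatorname{span}\big(\{u_a^+:a\le t+2\Delta+f_j\}\cup\{u_a^-:a\le t+2\Delta-f_j\}\big),$$
and let $W_j(t)$ consist of the vectors supported on $s\le t+2\Delta$. These subspaces have three properties:

- $y\in U_j(0)$, because $|f_j|\le\Delta$.
- $X_jW_j(t)\subseteq U_j(t)$ and $X_j^\top U_j(t)\subseteq W_j(t)$.
- $U_{j'}(t)\subseteq U_j(t+1)$ whenever $j$ and $j'$ are neighbors.

Suppose the loss operations preserve $U_j(t)$ at every agent allowed to use them. By induction, $\mathcal U_j\subseteq U_j(t)$ and $\mathcal W_j\subseteq W_j(t)$ throughout the computations of round $t$. The output is then supported on $s\le T+2\Delta=N-2\Delta$, so
$$\langle\bar u,\,y-X\theta\rangle=RV/N.$$

The loss operations act coordinatewise, and identically on samples with equal responses. They send $0$ to $0$ where $y_i=0$, because $0$ minimizes $\ell(\cdot,0)$. We use these facts to verify the supposition in each case.

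### C.2 Part (a)

Take $Q=1$ and $f_j=\operatorname{dist}(1,j)$. In each group $S$, give one farthest member $c_j=\chi_S$ and give the others $c_j=0$. The design bounds hold, $V=\Lambda_0$, and $\nu\ge0$.

For each index $a$, allocate a block of $n_0$ samples and one extra sample, so that $n=(n_0+1)N$. Let $e_a$ be the normalized indicator of the block, and let $e_a'$ be the indicator of the extra sample. Put
$$u_a^-=\frac{e_a+e_a'}{\sqrt2},\qquad u_a^+=\frac{e_a-e_a'}{\sqrt2}.$$
By (12), $X\hat\theta\ge y$ entrywise, so $\Psi(\hat\theta)=0$.

Since $f_1=0$, we have $U_1(t)=\operatorname{span}\{e_a,e_a':a\le t+2\Delta\}$. The vector $y$ is constant on blocks and vanishes for $a>\Delta$. The loss operations at agent 1 therefore preserve $U_1(t)$.

Here $\bar u$ is the normalized indicator of the $n_0N$ block samples. Using $\psi(t)\ge t$ on these samples and $\psi\ge0$ on the rest, we get
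$$\Psi(\theta)\ge\frac{\sqrt{n_0N}}{n}\cdot\frac{RV}N=\sqrt{\frac{n_0}{n_0+1}}\ \frac{R\Lambda_0}{\sqrt n\,(T+4\Delta)}.$$
This is at least $\eta_-/\rho$ for large $n_0$. ∎

### C.3 Part (b)

Approximate a maximizer in the definition of $\Gamma_1$ by a rational map $f$ satisfying the edge constraints. Choose rational $0<c_j\le\chi_j$ close to $\chi_j$. Subtract from $f$ its mean under the weights $c_j^2$, and let $Q$ be a common denominator of its values. Then $\nu=0$, $|f_j|\le\Delta$, and $V$ is as close to $\Gamma_1$ as we wish.

Let the $u_a^\pm$ be the standard basis of $\mathbb R^n$, with $n=2QN$. By (12), $X\hat\theta=y$. Every $U_j(t)$ is a coordinate subspace containing $y$, so the loss operations preserve it. Since $\bar u=\mathbf 1/\sqrt n$, we have $\Psi(\theta)\ge RV/(\sqrt nN)$. This is at least $\eta_-/\rho$ when $V$ is close enough to $\Gamma_1$. ∎

### C.4 Part (c)

Choose two agents at distance $\Delta$, and let $K=\lceil T/\Delta\rceil+1$. One of them owns the odd indices in $\{1,\dots,K\}$, and the other owns the even indices. Each has $K+qT+1$ features. All other agents have zero matrices.

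Split $n=Kn_0$ samples into equal blocks numbered $0,\dots,K-1$, and let $u_0$ be the indicator of block $0$. Put $c=\chi/(2\sqrt{n_0})$ and $y=cRu_0/\sqrt K$. Starting from $X^{(0)}=0$, we construct
$$X^{(k)}=X^{(k-1)}+c\,(u_{k-1}-u_k)p_k^\top,\qquad k=1,\dots,K.$$

To choose $p_k$ and $u_k$, run the protocol for $T$ rounds on $X^{(k-1)}$. The two agents make at most $2qT$ queries in total.

- Let $p_k$ be a unit vector supported on the features of the owner of $k$. Take it orthogonal to the earlier $p_i$, to that agent's feature-space queries, and to its output.
- For $k<K$, consider the polytope of vectors that are supported on block $k$, have entries in $[-1,1]$, and are orthogonal to both agents' sample-space queries. Let $u_k$ be a vertex. At least $n_0-2qT$ of its entries equal $\pm1$. Set $u_K=0$.

The $u_k$ have disjoint supports and norm at most $\sqrt{n_0}$, and the $p_k$ are orthonormal. Hence $\|X^{(k)}\|\le2c\sqrt{n_0}=\chi$.

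*Claim.* The runs on $X^{(k)}$ and $X^{(k-1)}$ agree at all agents through round $(k-1)\Delta$. The chosen agent that does not own $k$ makes the same queries in both runs through round $k\Delta$.

The second assertion follows from the first, because a discrepancy must begin at the owner and needs $\Delta$ rounds to reach the other agent. The first assertion is trivial for $k=1$.

For $k\ge2$, consider the owner's queries on $X^{(k-1)}$ through round $(k-1)\Delta$. By the claim for $k-1$, they coincide with its queries on $X^{(k-2)}$. The sample-space queries are thus orthogonal to both $u_{k-1}$ and $u_k$, and the feature-space queries are orthogonal to $p_k$. Adding the $k$th term changes none of the answers. This proves the claim.

Take $X=X^{(K)}$ and $\hat\theta=(R/\sqrt K)\sum_kp_k$, so that $X\hat\theta=y$. Since $(K-1)\Delta\ge T$, the output $\theta$ is the same as on $X^{(K-1)}$.

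Set $\xi_0=R/\sqrt K$ and $\xi_k=\langle p_k,\theta\rangle$ for $k\ge1$. Then $\xi_K=0$ and $X\theta-y=c\sum_{k<K}(\xi_{k+1}-\xi_k)u_k$. The absolute values of these differences sum to at least $\xi_0$, so
$$\Psi(\theta)\ge\frac{c\,\xi_0(n_0-2qT)}{n}=\Big(1-\frac{2qT}{n_0}\Big)\frac{\chi R}{2K\sqrt n}.$$
As $K\Delta\le T+2\Delta$, this is at least $\eta_-/\rho$ for large $n_0$. ∎

## D Auxiliary lemmas

**Lemma 1.** *Assume (2). Let $J=\sum_gJ_g$, and let $\bar z$ be the average of the first $T$ iterates of (3). For every $z\in\operatorname{dom}\Phi$,*
$$\Phi(\bar z)-\Phi(z)+\langle Jz,\bar z\rangle\le\frac1{2T}\sum_gk_g\|z\|_{M_g}^2.$$

*Proof.* Put $q_{g,t}=M_g(z_t-\zeta_{g,t-2k_g})+J_g\zeta_{g,t-k_g}$. Optimality in (3) gives $-\sum_gq_{g,t}\in\partial\Phi(z_t)$. Since $\langle Jz,z\rangle=0$,
$$\Phi(z_t)-\Phi(z)+\langle Jz,z_t\rangle\le-\sum_g\langle q_{g,t}-J_gz,\ z_t-z\rangle.$$

Fix $g$, drop it from the notation, and let $\epsilon_t=\zeta_t-z$. The reflection step in (3) gives
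$$z_t-z=\tfrac12(\epsilon_t+\epsilon_{t-2k}),\qquad q_t-Jz=\tfrac12M(\epsilon_t-\epsilon_{t-2k})+J\epsilon_{t-k}.$$
Define the energy
$$E_t=\tfrac14\|\epsilon_t\|_M^2+\tfrac14\|\epsilon_{t-k}\|_M^2+\tfrac12\langle J\epsilon_{t-k},\epsilon_t\rangle,$$
which has the usual form for a leapfrog scheme. Skew-symmetry gives
$$\langle q_t-Jz,\ z_t-z\rangle=E_t-E_{t-k}.$$

By (2), $E_t\ge0$ for all $t$. For $t\le0$ we have $\epsilon_t=-z$, and so $E_t=\frac12\|z\|_M^2$. Hence
$$\sum_{t=1}^T(E_t-E_{t-k})=\sum_{t=T-k+1}^TE_t-\sum_{t=1-k}^0E_t\ge-\frac k2\|z\|_M^2.$$
Sum over $g$, divide by $T$, and use the convexity of $\Phi$. ∎

**Lemma 2.** *We have $\Gamma_1\le\Gamma_m\le\sqrt{8\log m}\,\Gamma_1$. Moreover, there are edge weights $\omega_e\ge0$ with sum $1$ such that every map $f$ from $[m]$ to a Euclidean space satisfies*
$$\operatorname{Var}(f)\le\Gamma_m^2\sum_{e=(j,j')}\omega_e\|f_j-f_{j'}\|^2.\tag{13}$$

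*Proof.* The inequality $\Gamma_1\le\Gamma_m$ is immediate. Let $f$ attain $\Gamma_m$, let $\xi$ be a standard Gaussian vector, and put $Z_e=\langle\xi,f_j-f_{j'}\rangle$. The scalar map $j\mapsto\langle\xi,f_j\rangle$ has $\operatorname{Var}$ at most $\Gamma_1^2\max_eZ_e^2$. Taking expectations gives $\Gamma_m^2\le\Gamma_1^2\,\mathbb E\max_eZ_e^2$.

Each $Z_e$ has variance at most $1$, so $\mathbb E\exp(Z_e^2/4)\le\sqrt2$. There are at most $m^2/2$ edges. Jensen's inequality then gives $\mathbb E\max_eZ_e^2\le4\log(m^2/\sqrt2)\le8\log m$.

For (13), consider the maps with $\sum_j\chi_j^2f_j=0$ and $\operatorname{Var}(f)=1$. Their Gram matrices form a compact convex set, on which each $\|f_j-f_{j'}\|^2$ is linear. By homogeneity, the minimum of $\max_e\|f_j-f_{j'}\|^2$ over this set is $\Gamma_m^{-2}$. The minimax theorem gives a probability vector $\omega$ with $\sum_e\omega_e\|f_j-f_{j'}\|^2\ge\Gamma_m^{-2}$ on the whole set. Translation and scaling give (13). ∎
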